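# Not Every Log-Concave Noise Looks Gaussian: An Exact Criterion for the Central Limit Theorem of Private Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noise-addition mechanism hides a query answer by adding a random vector $X\in\mathbb R^d$. Dong, Su and Zhang (2021) conjectured that every symmetric log-concave noise has, in high dimension and in most directions, the trade-off function of the Gaussian mechanism. This paper settles the conjecture. We refute it with two explicit noises, one of which is the standard $\ell_\infty$ mechanism, and compute their non-Gaussian limits. We then characterise the log-concave noises for which it holds: they are exactly those whose Fisher information is almost unchanged by one random shift. As a consequence, every log-concave noise has a Gaussian limit once an $\omega(1/d)$ share of its mean squared error comes from added Gaussian noise, and this threshold is sharp. Finally, we prove the claim that motivated the conjecture without any central limit theorem. In typical directions and to first order as $\delta\to0$, no log-concave noise fills an $(\varepsilon,\delta)$ budget better than Gaussian noise.

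## 1 INTRODUCTION

Adding noise to a vector of query answers is the basic way to obtain Differential Privacy (DP) (Dwork et al., 2006). The protection it offers is described by the trade-off between the two errors of an adversary who tests $X$ against $X+v$, where $v$ is the change caused by one individual (Dong, Roth and Su, 2022). In one dimension, this trade-off depends strongly on the noise. For example, truncated Laplace noise nearly exhausts an $(\varepsilon,\delta)$ budget (Geng et al., 2020), while Gaussian noise leaves much of it unused.

Dong, Su and Zhang (2021), henceforth DSZ, discovered that this freedom can disappear in high dimension. Under two conditions on a log-concave noise, called (D1) and (D2), they prove a Central Limit Theorem (CLT): for most directions $v$, the trade-off function is close to a Gaussian one. They verify the conditions for densities proportional to $\exp(-\|x\|_p^\alpha)$ with fixed finite $p,\alpha\ge1$. Their Conjecture 3.4 asserts that both conditions hold for *every* symmetric log-concave noise with finite Fisher information. To our knowledge, it has remained open. This raises the question

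> *Which log-concave noises behave like Gaussian noise in high dimension?*

Later works study neighbouring problems. Awan and Dong (2022) construct multivariate noises that match a prescribed trade-off function for suitable sensitivity norms. Yun and Dudeja (2025) find a Gaussian limit for the exponential mechanism in private PCA. Wei et al. (2026) prove that Gaussian noise is asymptotically optimal, in a high-privacy regime, among additive noises of equal mean squared error. These results do not determine the typical trade-off function of a general log-concave noise. DSZ needed that function to answer a second question:

> *Can a high-dimensional log-concave noise use an $(\varepsilon,\delta)$ budget better than Gaussian noise?*

**Our contributions** are the following.

1. *Refuting the conjecture.* The $\ell_\infty$ mechanism satisfies (D2) but violates (D1). A smooth, rotation-invariant noise violates (D2), and its limit is not Gaussian DP for any parameter (Theorem 3.1, Table 1).

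2. *An exact criterion for the CLT.* We define one scale-free number $\eta$, the *Fisher deficit*. The CLT holds if and only if $\eta\to0$. Its error is $O(\eta^{1/5})$ in every dimension, without symmetry or isotropy (Theorem 4.1).

3. *Effects of curvature, dithering and a thin shell.* A Lindeberg condition on the Hessian implies the CLT. A small Gaussian dither restores it for every log-concave noise, with a sharp threshold. Under (D2) alone, the Gaussian and $\ell_\infty$ mechanisms are the two extreme cases (Section 5).

4. *A limit on budget usage for all log-concave noises.* Suppose that Gaussian noise needs standard deviation $\sigma$ for $(\varepsilon,\delta)$-DP. Then, on $[0,\varepsilon]$, the direction-averaged privacy profile of any log-concave $(\varepsilon,\delta)$-DP noise is asymptotically at most that of Gaussian noise with standard deviation $\sigma-2$ (Theorem 6.1).

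**Table 1: Limits in a typical direction.** Here $N\sim\mathcal N(0,1)$ and $\mathsf E\sim\mathrm{Exp}(1)$ are independent.

| NOISE | LIMIT |
|---|---|
| Log-concave with $\eta\to0$ | Gaussian |
| Log-concave with a dither of share $\omega(1/d)$ | Gaussian |
| Density $\propto\exp(-\sqrt d\,\lVert x\rVert_\infty)$ | Profile $1-\exp(-\mathbb E(\mu N-\varepsilon)_+)$ |
| Density $\propto\exp(-e^{(\lVert x\rVert_2^2-d)/2})$ | Privacy loss $\mathsf E\,(e^{\mu N/\sqrt2+\mu^2/4}-1)$ |

## 2 TESTING GAMES FOR ADDITIVE NOISE

We first describe the test faced by the adversary. Then, we define typical shifts and state the conjecture.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The variable $N$ is standard normal, with density $\phi$ and distribution function $\Phi$. The vector $Z\sim\mathcal N(0,\mathrm{Id})$ and the uniform unit vector $\theta$ are independent of $X$.

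**Assumptions on the noise.** A *regular* noise has density $f=e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex and the score $s\triangleq\nabla V$ satisfies $\mathbb E|s(X)|^2<\infty$. Its Fisher matrix is $F\triangleq\mathbb E\,s(X)s(X)^\top$, and $J=J(X)\triangleq\operatorname{tr}F$. The class of DSZ consists of the regular noises with $V$ even.

### 2.1 The Fixed-shift Game

The adversary knows $v$ and tests $H_0:Y=X$ against $H_1:Y=X+v$. The *privacy loss* is $L_v\triangleq V(X+v)-V(X)$. For $\varepsilon\in\mathbb R$, the *privacy profile* is

$$\delta_v(\varepsilon)\triangleq\sup_{0\le\chi\le1}\big[\mathbb E\chi(X+v)-e^\varepsilon\mathbb E\chi(X)\big]=\int\big(f(x)-e^\varepsilon f(x+v)\big)_+dx=\mathbb E(1-e^{\varepsilon-L_v})_+ .\tag{1}$$

Thus $\delta_v(0)$ is the optimal advantage. The mechanism is $(\varepsilon,\delta)$-DP for $\ell_2$-sensitivity one if and only if $\delta_v(\varepsilon)\le\delta$ for all $|v|\le1$.

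Let $\mathrm{Pow}_v(\alpha)$ be the optimal power at level $\alpha$. For $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, which defines $\mu$-Gaussian DP, the power and the profile are (Balle and Wang, 2018)

$$G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu),\qquad \delta^G_\mu(\varepsilon)=\Phi\big(-\tfrac\varepsilon\mu+\tfrac\mu2\big)-e^\varepsilon\Phi\big(-\tfrac\varepsilon\mu-\tfrac\mu2\big).$$

### 2.2 Typical Shifts & the Conjecture

A *typical shift of size $\mu>0$* is $v=\mu\sqrt{d/J}\,\theta$, so that $\mathbb E\,v^\top Fv=\mu^2$. We measure the distance to the Gaussian mechanism by

$$\Delta_\mu(X)\triangleq\mathbb E_\theta\sup_{\varepsilon\in\mathbb R}|\delta_v(\varepsilon)-\delta_\mu^G(\varepsilon)|=\mathbb E_\theta\sup_{\alpha\in[0,1]}|\mathrm{Pow}_v(\alpha)-G_\mu(\alpha)|.$$

The two suprema agree because $\delta_v(\varepsilon)=\sup_\alpha[\mathrm{Pow}_v(\alpha)-e^\varepsilon\alpha]$ and $\mathrm{Pow}_v(\alpha)=\inf_\varepsilon[\delta_v(\varepsilon)+e^\varepsilon\alpha]$. Rescaling $X$ does not change $\Delta_\mu$.

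Limits are taken along sequences of noises with $d\to\infty$. DSZ normalise $F=\mathrm{Id}$ and use two conditions.

- **(D1)** The Kolmogorov distance between the laws of $L_\theta-\frac12$ and $\langle\theta,s(X)\rangle$, given $\theta$, tends to zero in probability.
- **(D2)** $|s(X)|/\sqrt J\to1$ in probability.

**Conjecture (DSZ).** *Every sequence of symmetric regular noises with $F=\mathrm{Id}$ satisfies (D1) and (D2).*

Statements about typical shifts describe most directions. They are not worst-case privacy guarantees.

## 3 TWO NON-GAUSSIAN LIMITS

The function $b(m,\varepsilon)\triangleq\mathbb E(mN-\varepsilon)_+$ appears throughout the paper.

**Theorem 3.1 (The conjecture is false).** *The following noises are symmetric and regular, and their Fisher matrices are multiples of the identity. Let $v$ be a typical shift of any fixed size $\mu$.*

*(a) The density $f\propto\exp(-\sqrt d\,\|x\|_\infty)$ satisfies (D2) and violates (D1). For every $\varepsilon\ge0$,*
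$$\delta_v(\varepsilon)\to1-e^{-b(\mu,\varepsilon)}\quad\text{in probability.}$$
*This limit is not $\delta^G_m$ for any $m$.*

*(b) The density $f\propto\exp(-e^{(|x|^2-d)/2})$ violates (D2). In every direction, $L_v$ converges in law to*
$$\mathsf E\,\big(e^{\mu N/\sqrt2+\mu^2/4}-1\big).$$
*For every $m$, the limiting profile exceeds $\delta_m^G(\varepsilon)$ for all large $\varepsilon$.*

*Proof Sketch.* In (a), the level sets are cubes, so the profile reduces to the overlap of two boxes. In (b), the mass lies in a shell so thin that one shift changes the length of the score by a constant factor. Appendix B.3 gives the full proof.

**Connection to known noises.** The first noise is the $\ell_\infty$ mechanism (Hardt and Talwar, 2010; Steinke and Ullman, 2016), which is the endpoint $p=\infty$ of the family treated by DSZ. The second has asymptotically only twice the mean squared error of Gaussian noise with the same Fisher matrix. So neither smoothness nor near-optimal accuracy rescues the conjecture. The failure of (D2) is in line with the theory of moment measures, by which log-concavity barely restricts the law of the score (Cordero-Erausquin and Klartag, 2015).

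## 4 AN EXACT CRITERION FOR THE GAUSSIAN LIMIT

In both examples, a typical shift changes the score substantially. We quantify this change by the **Fisher deficit**

$$\eta(X)\triangleq1-\frac{J\big(X+Z/\sqrt{J(X)}\big)}{J(X)}\in[0,1].$$

The vector $Z/\sqrt J$ is a Gaussian version of a typical shift of size one. Hence $\eta$ is the fraction of the Fisher information that one unknown shift destroys. It is invariant under rescaling.

**Theorem 4.1 (Characterisation of the CLT).**

*(a) For each $\mu>0$ there is a constant $C_\mu$ such that every regular noise, in every dimension, satisfies*
$$\Delta_\mu(X)\le C_\mu\,\eta(X)^{1/5}.$$

*(b) If a sequence of regular noises has $\Delta_\mu\to0$ for some $\mu>0$, then $\eta\to0$.*

*(c) When $F=\mathrm{Id}$, conditions (D1) and (D2) hold together if and only if $\eta\to0$.*

*Proof Sketch.* A small deficit forces the smoothed noise to have little curvature in any one direction. The Brascamp–Lieb inequality then shows that $|s(X)|$ is concentrated. This concentration bounds the power of every test from above, and an explicit attack bounds the optimal power from below. For the converse, the Gaussian profile is extremal in two inequalities that hold for all regular noises. Near-equality in one fixes the length of the score. Near-equality in the other shows that a shift preserves its direction. Appendices B.4 and B.5 give the full proofs.

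**The smoothed score attack.** Let $\tilde s$ be the score of $X+\mu Z/\sqrt J$. The attack in the proof thresholds $\langle \tilde s(Y),v\rangle/|\tilde s(Y)|$. Thus, when the CLT holds, a statistic that is linear in the shift is asymptotically optimal on average over Gaussian shifts.

**Connection to DSZ.** Condition (D1) is a hypothesis on the limiting law of the privacy loss, so verifying it is close to proving the CLT. Theorem 4.1 replaces both conditions by a comparison of two Fisher informations. It adds a rate and a converse, and it shows that the CLT at one shift size implies the CLT at all sizes.

## 5 IMPACT OF CURVATURE, DITHERING & A THIN SHELL

We give three further results, all proved in Appendix B.6.

**I. Spread-out curvature.** When $V$ is twice continuously differentiable, the eigenvalues $\lambda_1,\dots,\lambda_d$ of $\nabla^2V(X)$ have expected sum $J$. The CLT holds if no single eigenvalue carries a visible share of this sum.

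**Corollary 5.1 (Lindeberg condition).** *If $X$ is regular and $V\in C^2$, then*
$$\eta\le\frac1J\,\mathbb E\sum_i\frac{\lambda_i^2}{\lambda_i+J}.$$
*In particular, $\eta\to0$ if $J^{-1}\mathbb E\sum_i\lambda_i\mathbb 1\{\lambda_i>cJ\}\to0$ for every $c>0$.*

For $F=\mathrm{Id}$, the conjecture is therefore true whenever $\nabla^2V\preceq o(d)\,\mathrm{Id}$.

**II. Adding a Gaussian dither.** Let $X_0$ have any log-concave density, for instance the uniform density on a convex body. Let $X=X_0+\sqrt\tau Z'$, where $\tau>0$ and $Z'$ is an independent standard Gaussian vector. The *share* of the dither is $w\triangleq\tau d/\mathbb E|X|^2$.

**Theorem 5.2 (Sharp dithering threshold).** *We have $\Delta_\mu(X)\le C_\mu(wd)^{-1/5}$, so the CLT holds whenever $wd\to\infty$. If $X_0$ is the noise of Theorem 3.1(b) and $wd$ stays bounded, the CLT fails.*

**III. Assuming only a thin shell.** Condition (D2) does not imply the CLT, but it confines the profile between two curves.

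**Theorem 5.3 (Extremal profiles under (D2)).** *Suppose that a sequence of regular noises has $F=\mathrm{Id}$ and satisfies (D2). For $\varepsilon\ge0$ and a typical shift $v$ of size $\mu$,*
$$1-e^{-b(\mu,\varepsilon)}-o_p(1)\le\delta_v(\varepsilon)\le\delta^G_\mu(\varepsilon)+o_p(1).$$

The $\ell_\infty$ mechanism attains the lower curve, and the Gaussian mechanism attains the upper one.

## 6 BEYOND THE CLT: BUDGET USAGE OF ALL LOG-CONCAVE NOISES

In one dimension, $\varepsilon$-DP Laplace noise allows the advantage $1-e^{-\varepsilon/2}$. For Gaussian noise calibrated to $(\varepsilon,\delta)$, the advantage tends to zero with $\delta$. This is the sense in which Gaussian noise leaves its budget unused. DSZ deduce the same behaviour for noises that obey their CLT. We prove it for every log-concave noise.

**Theorem 6.1 (Budget usage).** *Fix $\varepsilon>0$ and $\sigma\ge3$, and let $\delta=\delta^G_{1/\sigma}(\varepsilon)$. Let $X$ have any log-concave density on $\mathbb R^d$. If adding $X$ is $(\varepsilon,\delta)$-DP for $\ell_2$-sensitivity one, then*
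$$\mathbb E_\theta\,\delta_\theta(\varepsilon')\le\delta^G_{1/(\sigma-2)}(\varepsilon')+\frac{C_{\varepsilon,\sigma}}{\sqrt d}\qquad\text{for all }\varepsilon'\in[0,\varepsilon].$$

The noise $\mathcal N(0,\sigma^2\mathrm{Id})$ meets the hypothesis and has profile $\delta^G_{1/\sigma}$. For fixed $\varepsilon$, we have $\sigma\to\infty$ as $\delta\to0$, so the parameter $1/(\sigma-2)$ is sharp to first order. The proof is in Appendix B.7.

## 7 CONCLUSION & FUTURE WORK

Log-concavity alone does not force a Gaussian trade-off function. The CLT holds exactly when the Fisher deficit vanishes, and a dither of negligible cost guarantees this. Even when the CLT fails, log-concave noise cannot use a budget much better than Gaussian noise. Two quantitative questions remain. We do not know the best exponent in Theorem 4.1(a), or whether $\sigma-2$ can be replaced by $\sigma$ in Theorem 6.1.

## A OUTLINE OF THE APPENDIX

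- Appendix B.1 states the classical results that we use, and Appendix B.2 proves four lemmas.
- Appendix B.3 proves Theorem 3.1.
- Appendices B.4 and B.5 prove Theorem 4.1.
- Appendices B.6 and B.7 prove the results of Sections 5 and 6.

## B MISSING PROOFS

### B.1 Background

**Prékopa (1973).** Marginals and convolutions of log-concave functions are log-concave.

**Brascamp and Lieb (1976).** Under a density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$, every locally Lipschitz, square-integrable $g$ satisfies
$$\operatorname{Var}g\le\mathbb E\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle.$$
If $U(z)-|z|^2/2$ is convex, smooth or not, then the Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ holds.

**Stein's equation** (Chen et al., 2011, Lemma 2.3). For each $c$, the equation $g'(x)-xg(x)=\mathbb 1\{x\le c\}-\Phi(c)$ has a bounded Lipschitz solution with $|g'|\le1$.

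**Gaussian concentration.** If $g_1,\dots,g_M$ are $\ell$-Lipschitz, then $\mathbb E\max_j|g_j(Z)-\mathbb Eg_j(Z)|\le\ell\sqrt{2\log(2M)}$.

A regular noise has $f\in W^{1,1}$ and $\sqrt f\in W^{1,2}$. In particular, $r\mapsto f(\cdot+rv)$ is continuously differentiable in $L^1$.

For $\varepsilon\ge0$, differentiation in $m$ gives $b(m,\varepsilon)=\int_0^m\phi(\varepsilon/r)\,dr$ and $\delta_m^G(\varepsilon)=\int_0^m\phi(\varepsilon/r-r/2)\,dr$. Hence
$$e^{\varepsilon/2-m^2/8}\,b(m,\varepsilon)\le\delta^G_m(\varepsilon)\le e^{\varepsilon/2}\,b(m,\varepsilon).\tag{2}$$
A change of variables also gives
$$b(m,\varepsilon)=m\,\phi(\varepsilon/m)\int_0^\infty u\,e^{-u\varepsilon/m-u^2/2}\,du.\tag{3}$$

### B.2 Four Technical Lemmas

Throughout this subsection, $X$ is regular. Define
$$A_v(\varepsilon)\triangleq\mathbb E_X(\langle s(X),v\rangle-\varepsilon)_+,\qquad\bar\delta_\mu(\varepsilon)\triangleq\mathbb E_Z\,\delta_{\mu Z}(\varepsilon).$$
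Using the likelihood ratio test for each value of $Z$ shows that
$$\bar\delta_\mu(\varepsilon)=\sup_{0\le\chi\le1}\big[\mathbb E\chi(X+\mu Z,Z)-e^\varepsilon\,\mathbb E\chi(X,Z)\big].\tag{4}$$

**Lemma B.1 (Changing the shift).** *Let $J=1$, $\theta=Z/|Z|$ and $v=\mu\sqrt d\,\theta$. The map $z\mapsto\delta_{\mu z}(\varepsilon)$ is $\mu\|F\|^{1/2}$-Lipschitz, and*
$$\mathbb E\sup_\varepsilon|\delta_v(\varepsilon)-\delta_{\mu Z}(\varepsilon)|\le\mu\sqrt{2/d}.$$
*Both statements also hold with $A$ in place of $\delta$.*

*Proof.* We have $\|f(\cdot+u)-f\|_1\le\mathbb E|\langle s,u\rangle|\le(u^\top Fu)^{1/2}$. So changing the shift by $u$ changes either quantity by at most $(u^\top Fu)^{1/2}$. For the second claim, take $u=\mu(|Z|-\sqrt d)\theta$. The variables $|Z|$ and $\theta$ are independent, $\mathbb E\,\theta^\top F\theta=1/d$, and $\mathbb E(|Z|-\sqrt d)^2\le\mathbb E(|Z|^2-d)^2/d=2$. ∎

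For $t>0$, let $Y_t=X+\sqrt tZ$. Its density $e^{-V_t}$ is smooth and log-concave. Write $s_t=\nabla V_t$, $H_t=\nabla^2V_t$ and $J_t=J(Y_t)$. Differentiating the convolution gives the standard identities below, the first of which is due to Blachman (1965):
$$s_t(Y_t)=\mathbb E[s(X)\mid Y_t]=t^{-1/2}\,\mathbb E[Z\mid Y_t],\tag{5}$$
$$tH_t(Y_t)=\mathrm{Id}-\operatorname{Cov}(Z\mid Y_t)=-\sqrt t\,\operatorname{Cov}(s(X),Z\mid Y_t).\tag{6}$$
In particular, $0\preceq H_t\preceq\mathrm{Id}/t$. By (5),
$$J-J_t=\mathbb E\operatorname{tr}\operatorname{Cov}(s(X)\mid Y_t)=\min_g\mathbb E|s(X)-g(Y_t)|^2.\tag{7}$$
Applying (7) to $Y_t$ in place of $X$ shows that $J_t$ is nonincreasing.

**Lemma B.2 (Deficit and curvature).**

*(i) If $V\in C^2$ and $H=\nabla^2V(X)$, then $J-J_t\le\mathbb E\operatorname{tr}[H^2(H+\mathrm{Id}/t)^{-1}]$.*

*(ii) $t\,\mathbb E\|H_t(Y_t)\|_{\rm HS}^2\le J-J_t$.*

*(iii) $\operatorname{Var}|s_t(Y_t)|\le\mathbb E\|H_t(Y_t)\|$.*

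*(iv) If $J=1$, then $1-J_t\le\max(1,t)\,\eta$ and $1/d\le\|F\|\le2\sqrt\eta$.*

*Proof.* (i) Given $Y_t=y$, the vector $X$ has potential $V(x)+|y-x|^2/(2t)$. Apply the Brascamp–Lieb inequality to each $\partial_iV$, sum over $i$, and use (7).

(ii) Since $H_t\succeq0$, (6) gives $\operatorname{Cov}(Z\mid Y_t)\preceq\mathrm{Id}$. By Cauchy–Schwarz, row $i$ of $\operatorname{Cov}(s(X),Z\mid Y_t)$ therefore has squared norm at most $\operatorname{Var}(\partial_iV(X)\mid Y_t)$. Sum over $i$ and use (6) and (7).

(iii) Almost everywhere, $\nabla|s_t|=H_te$ for some vector $e$ with $|e|\le1$. Apply the Brascamp–Lieb inequality to the potential $V_t+\kappa|y|^2/2$. Its integrand satisfies $\langle(H_t+\kappa\,\mathrm{Id})^{-1}H_te,H_te\rangle\le\|H_t\|$. Let $\kappa\downarrow0$ by dominated convergence.

(iv) Here $\eta=1-J_1$, so the case $t\le1$ follows from monotonicity. For $t>1$, apply (i) to $Y_1$ and then use (ii):
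$$J_1-J_t\le(t-1)\,\mathbb E\|H_1\|^2_{\rm HS}\le(t-1)\eta.$$
Next, (5), (6) and $\mathbb EZZ^\top=\mathrm{Id}$ give $\mathbb E\,s_1s_1^\top=\mathbb EH_1$. Thus $F=\mathbb EH_1+\mathbb E\operatorname{Cov}(s(X)\mid Y_1)$, and $\|F\|\le\sqrt\eta+\eta$. The lower bound follows from $\operatorname{tr}F=1$. ∎

Let $I\triangleq\phi\circ\Phi^{-1}$. This function is concave on $[0,1]$, vanishes at both endpoints, and has $I'=-\Phi^{-1}$. The next lemma uses the computation behind the reverse isoperimetric inequality of Bakry and Ledoux (1996).

**Lemma B.3 (Growth of the power).** *For a test $\chi(y,z)\in[0,1]$, let $p_r(x)=\mathbb E\chi(x+rZ,Z)$ and $\beta(r)=\mathbb E\,p_r(X)$. Then $\beta\in C^1$ and*
$$\beta'(r)\le\mathbb E\big[|s(X)|\,I(p_r(X))\big].\tag{8}$$
*If $J=1$ and $\vartheta=\mathbb E(|s(X)|-1)_+$, then $\bar\delta_\mu(\varepsilon)\le\delta_\mu^G(\varepsilon)+C_\mu\vartheta^{4/5}$ for all $\varepsilon$.*

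*Proof.* Differentiating $\beta(r)=\mathbb E\int\chi(y,Z)f(y-rZ)\,dy$ gives
$$\beta'(r)=\mathbb E\big[\chi(X+rZ,Z)\langle s(X),Z\rangle\big].$$
Let a random variable $g\in[0,1]$ have mean $p$, and set $c=\Phi^{-1}(1-p)$. The pointwise inequality $(g-\mathbb 1\{N>c\})(N-c)\le0$ yields $\mathbb E\,gN\le I(p)$. Applying this conditionally on $X$ proves (8).

By (8) and Jensen's inequality, $\beta'\le I(\beta)+\vartheta$. The function $\gamma(r)=G_r(\beta(0))$ solves $\gamma'=I(\gamma)$. Put $D=\beta-\gamma$, so that $D(0)=0$. Wherever $D>0$, concavity gives $I(\beta)-I(\gamma)\le I(D)$.

The tangent to $I$ at $\Phi(-k)$ gives $I(D)\le kD+e^{-k^2/2}$ for every $k\ge0$. Take $k=\sqrt{2\log(1/\vartheta)}$. Then $D'\le kD+2\vartheta$ wherever $D>0$, and Grönwall's inequality gives
$$D(\mu)\le2\mu\vartheta e^{k\mu}\le C_\mu\vartheta^{4/5}.$$
If $\vartheta=0$, use any positive upper bound on $\vartheta$ and let it tend to zero. The claim now follows from (4). ∎

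**Lemma B.4 (Profile and linearised loss).** *For every $v$ and $\varepsilon\ge0$,*
$$1-e^{-A_v(\varepsilon)}\le\delta_v(\varepsilon)\le e^\varepsilon A_v(\varepsilon).$$

*Proof.* In $L^1$, we have
$$f-e^{r\varepsilon}f(\cdot+rv)=\int_0^r e^{u\varepsilon}\big[(\langle s,v\rangle-\varepsilon)f\big](\cdot+uv)\,du.$$
Taking positive parts at $r=1$ and integrating gives the upper bound.

The overlap $O(r)=\int\min\{f(x),e^{r\varepsilon}f(x+rv)\}\,dx$ is log-concave by Prékopa's theorem. It has $O(0)=1$, and the display gives $O'(0+)=-A_v(\varepsilon)$. Hence $1-\delta_v(\varepsilon)=O(1)\le e^{-A_v(\varepsilon)}$. ∎

### B.3 Proof of Theorem 3.1

**Part (a).** The score is uniform on $\{\pm\sqrt d\,e_i\}$. Thus $F=\mathrm{Id}$ and (D2) holds exactly.

Rescale space by $\sqrt d$, so that the shift becomes $u=\mu\sqrt d\,\theta$. We have
$$\min\{e^{-\|x\|_\infty},e^{\varepsilon-\|x+u\|_\infty}\}=\int_0^\infty e^{-r}\,\mathbb 1\{\|x\|_\infty\le r,\ \|x+u\|_\infty\le r+\varepsilon\}\,dr.$$
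For $\varepsilon\ge0$, the indicator describes a box with side lengths $(2r-(|u_i|-\varepsilon)_+)_+$. Therefore, with $S\sim\mathrm{Gamma}(d+1,1)$,
$$1-\delta_v(\varepsilon)=\mathbb E_S\prod_{i=1}^d\Big(1-\frac{(|u_i|-\varepsilon)_+}{2S}\Big)_+.$$
Write $\theta=Z/|Z|$. By the law of large numbers, $S/d\to1$ and $d^{-1}\sum_i(|u_i|-\varepsilon)_+\to2b(\mu,\varepsilon)$ in probability. Also $\max_i|u_i|\le\mu\sqrt d=o(d)$. Bounded convergence gives the stated limit.

By (3), the logarithm of this limit is $-\varepsilon^2/(2\mu^2)+O(\log\varepsilon)$ as $\varepsilon\to\infty$. By (2),
$$\log\delta_m^G(\varepsilon)=-\varepsilon^2/(2m^2)+\varepsilon/2+O(\log\varepsilon).$$
No $m$ matches both the quadratic and the linear term.

Finally, given $\theta$, the variable $\langle\theta,s(X)\rangle$ is uniform on $\{\pm\sqrt d\,\theta_i\}$, so its law tends to $\mathcal N(0,1)$. Condition (D1) would force the law of $L_\theta$ to tend to $\mathcal N(\frac12,1)$. By (1), the profile would then tend to $\delta_1^G$, which is false.

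**Part (b).** The potential is convex, and $F$ is a multiple of the identity by rotation invariance. The variable $R=(|X|^2-d)/2$ has density proportional to
$$(1+2r/d)_+^{d/2-1}\exp(-e^r).$$
The first factor tends to $e^r$, and for $d\ge4$ it is at most $\max(e^r,e^{r/2})$. By dominated convergence, $e^R$ tends to $\mathsf E$ in law, and all positive moments of $|R|$ and $e^R$ converge.

Since $s(X)=e^RX$, we get $\mathbb E|X|^2/d\to1$, $J/d\to2$, and $|s(X)|/\sqrt J\to\mathsf E/\sqrt2$ in law. Thus (D2) fails.

We have $|v|\to\mu/\sqrt2$ and $L_v=e^R(e^{\langle X,v\rangle+|v|^2/2}-1)$. The direction of $X$ is uniform and independent of $R$, which gives the stated limit $L$. By (1), the limiting profile is at least
$$(1-e^{-1})\Pr(L>\varepsilon+1)\ge(1-e^{-1})\,e^{-1}\Pr\big(\mu N/\sqrt2>\log(\varepsilon+2)\big)=e^{-O(\log^2\varepsilon)}.$$
This eventually exceeds every Gaussian profile. ∎

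### B.4 Proof of Theorem 4.1(a)

Rescale so that $J=1$. Put $t=\mu^2$ and $Y=Y_t$. The constants below depend only on $\mu$.

**Step 1: The score has a thin shell.** Let $h=\mathbb E\|H_t(Y)\|$. Lemma B.2 gives $1-J_t\le C\eta$ and $h\le C\sqrt\eta$. The mean $m=\mathbb E|s_t(Y)|$ is at most one, so Lemma B.2(iii) gives $m\ge m^2\ge J_t-h$. Hence
$$\mathbb E(|s_t(Y)|-1)^2=J_t+1-2m\le1-J_t+2h\le C\sqrt\eta.$$
By (7), $\mathbb E|s(X)-s_t(Y)|^2\le C\eta$. It follows that $\mathbb E\big||s(X)|-1\big|\le C\eta^{1/4}$.

**Step 2: Bounding every attack.** Lemma B.3 now gives $\bar\delta_\mu\le\delta^G_\mu+C\eta^{1/5}$.

**Step 3: Analysing the smoothed score attack.** Let $e(y)=s_t(y)/|s_t(y)|$, with a fixed unit vector where $s_t$ vanishes. Consider the test
$$\chi(y,z)=\mathbb 1\{\langle e(y),z\rangle>\Phi^{-1}(1-\alpha)\}.$$

*Under $H_0$,* the observation is independent of $Z$, so the level is exactly $\alpha$.

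*Under $H_1$,* condition on $Y=y$. The density of $Z$ is proportional to $f(y-\mu z)e^{-|z|^2/2}$, so it satisfies the Poincaré inequality. By (5) and (6), the variable $W=\langle e(y),Z\rangle-\mu|s_t(y)|$ has mean zero and variance $1-q(y)$, where $0\le q(y)\le t\|H_t(y)\|$.

We use the fact that near-equality in the Poincaré inequality implies near-normality (Utev, 1989). The bilinear form
$$\mathcal B(g_1,g_2)=\mathbb E\,g_1'(W)g_2'(W)-\operatorname{Cov}(g_1(W),g_2(W))$$
is positive semidefinite on Lipschitz functions, and $\mathcal B(\mathrm{id},\mathrm{id})=q(y)$. For the solution $g$ of Stein's equation, $\mathcal B(g,g)\le1$. Cauchy–Schwarz gives
$$|\Pr(W\le c\mid Y=y)-\Phi(c)|=|\mathcal B(\mathrm{id},g)|\le\sqrt{q(y)}.$$
Averaging over $y$ and using Step 1, the power is at least
$$\mathbb E\,\Phi\big(\Phi^{-1}(\alpha)+\mu|s_t(Y)|\big)-\sqrt{th}\ \ge\ G_\mu(\alpha)-C\eta^{1/4}.$$
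This holds for every $\alpha$. Together with (4) and Step 2, it gives $\sup_\varepsilon|\bar\delta_\mu-\delta_\mu^G|\le C\eta^{1/5}$.

**Step 4: Passing to individual directions.** Lemma B.2(iv) shows that $\eta>0$. Let $M=\lceil2/\eta\rceil$, and choose $\varepsilon_j$ with $\delta^G_\mu(\varepsilon_j)=j/M$ for $0<j<M$. Profiles are monotone with values in $[0,1]$, so
$$\sup_\varepsilon|\delta_{\mu Z}(\varepsilon)-\delta_\mu^G(\varepsilon)|\le\frac1M+C\eta^{1/5}+\max_j|\delta_{\mu Z}(\varepsilon_j)-\bar\delta_\mu(\varepsilon_j)|.$$
By Lemma B.1, Lemma B.2(iv) and Gaussian concentration, the last term has mean at most $C\eta^{1/4}\sqrt{\log(2M)}\le C\eta^{1/5}$. By the same two lemmas, replacing $\mu Z$ by a typical shift costs at most $\mu\sqrt{2/d}\le C\eta^{1/4}$. ∎

### B.5 Proof of Theorem 4.1(b) and (c)

Again let $J=1$. By Lemma B.1, the hypothesis of (b) gives $\bar\delta_\mu\to\delta_\mu^G$ pointwise.

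**Step 1: Transferring the limit to shifts of size one.** For $t>0$, define
$$Q_t(dx,dz)=\sqrt{f(x)f(x+\sqrt tz)}\;dx\;\Pr(Z\in dz),\qquad L=V(x+\sqrt tz)-V(x),$$
and let $\Psi_t(\omega)=\int e^{i\omega L}dQ_t$. By (1),
$$k_t(\varepsilon)\triangleq e^{-\varepsilon/2}\big(1-\bar\delta_{\sqrt t}(\varepsilon)\big)=\int e^{-|\varepsilon-L|/2}\,dQ_t.$$
Thus the continuous function $k_t$ has Fourier transform $\Psi_t(\omega)/(\frac14+\omega^2)$. For the profile $\delta^G_{\sqrt t}$, the same computation gives $\exp(-\frac t2(\frac14+\omega^2))$ in place of $\Psi_t(\omega)$.

We have $0\le k_t(\varepsilon)\le e^{-|\varepsilon|/2}$ and $|\Psi_t|\le1$. Dominated convergence and Fourier inversion therefore show that
$$\bar\delta_{\sqrt t}\to\delta^G_{\sqrt t}\ \text{ pointwise}\quad\Longleftrightarrow\quad\Psi_t(\omega)\to e^{-\frac t2(\frac14+\omega^2)}\ \text{ for all }\omega.\tag{9}$$

The function $u_\omega=e^{(-1/2+i\omega)V}$ has $\|u_\omega\|_2=1$ and $\|\nabla u_\omega\|_2^2=\frac14+\omega^2$. Let $\xi_\omega$ have density $|\widehat{u_\omega}|^2$, where the Fourier transform is unitary. By Plancherel's theorem,
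$$\mathbb E|\xi_\omega|^2=\tfrac14+\omega^2,\qquad\Psi_t(\omega)=\mathbb E\,e^{-t|\xi_\omega|^2/2}.$$
At $t=\mu^2$, (9) says that Jensen's inequality for the last expectation is asymptotically an equality. The gap between $x\mapsto e^{-tx/2}$ and its tangent at $\frac14+\omega^2$ is nonnegative, and is bounded away from zero outside any neighbourhood of that point. Hence
$$|\xi_\omega|^2\to\tfrac14+\omega^2\quad\text{in probability.}\tag{10}$$
Both sides of (9) then hold for every $t$. In particular, $\bar\delta_1\to\delta_1^G$ pointwise.

**Step 2: A tangent inequality.** Let $K=I^2$ and $\mathcal T=[\Phi(-\frac12),\Phi(\frac12)]$. We claim that there is $c>0$ such that
$$K(p)\le K(a)+K'(a)(p-a)-c(p-a)^2\qquad\text{for all }a\in\mathcal T,\ p\in[0,1].\tag{11}$$

We have $K''(\Phi(x))=2(x^2-1)$. So the gap between the tangent at $a$ and $K$ is positive on $[\Phi(-1),\Phi(1)]\setminus\{a\}$. The gap is concave on each of the two remaining intervals, so it suffices to check $p=0$ and $p=1$.

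For $a=\Phi(x)$, the gap at $p=0$ is $\phi(x)\,[\phi(x)+2x\Phi(x)]$. The bracket has derivative $x\phi(x)+2\Phi(x)>0$ on $[-\frac12,\frac12]$. Its value at $x=-\frac12$ is $\phi(\frac12)-\Phi(-\frac12)>0.35-0.31>0$. The case $p=1$ is symmetric.

Thus the gap divided by $(p-a)^2$ is positive. It extends continuously to $p=a$, with value $-K''(a)/2\ge\frac34$. Compactness proves (11).

**Step 3: The length of the score concentrates.** Apply Lemma B.3 to the test
$$\chi(y,z)=\mathbb 1\{f(y-z)>f(y)\}+\tfrac12\mathbb 1\{f(y-z)=f(y)\}.$$
It satisfies $\beta(1)-\beta(0)=\bar\delta_1(0)$. The symmetry of $Z$ gives $\beta(0)+\beta(1)=1$. Hence $\beta(0)\to\Phi(-\frac12)$ and $\beta(1)\to\Phi(\frac12)$.

By continuity, there is a subinterval of $[0,1]$ on which $\beta$ stays in $\mathcal T$ and $\Phi^{-1}\circ\beta$ increases by $1-o(1)$. The mean value theorem gives a point $r$ with $\beta(r)\in\mathcal T$ and $\beta'(r)\ge(1-o(1))I(\beta(r))$. At this point, (8), Cauchy–Schwarz and (11) give
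$$(1-o(1))\,I(\beta(r))^2\le\big(\mathbb E[|s|\,I(p_r)]\big)^2\le\mathbb E\,K(p_r)\le I(\beta(r))^2-c\operatorname{Var}p_r(X).$$
Therefore $\operatorname{Var}p_r(X)\to0$, and so $I(p_r(X))-I(\beta(r))\to0$ in $L^2$. Since $I(\beta(r))\ge\phi(\frac12)$, the first inequality yields $\mathbb E|s|\ge1-o(1)$. Together with $\mathbb E|s|^2=1$, this proves
$$\mathbb E(|s(X)|-1)^2\to0.\tag{12}$$

**Step 4: The direction of the score is stable.** Let $n=s/|s|$, with a fixed unit vector where $s=0$. Since $\nabla u_0=-\frac12s\,u_0$, Plancherel's theorem and (10) give
$$\int\langle s(x),s(x+z)\rangle\,dQ_1=4\,\mathbb E\big[|\xi_0|^2e^{-|\xi_0|^2/2}\big]\to e^{-1/8}.$$
By (12), $\|(s-n)u_0\|_2\to0$. So Cauchy–Schwarz gives the same limit with $n$ in place of $s$. The total mass $\Psi_1(0)$ of $Q_1$ also tends to $e^{-1/8}$. Consequently,
$$\int|n(x)-n(x+z)|^2\,dQ_1\to0.$$
The pointwise inequality $f(x)\le(f(x)-e^\varepsilon f(y))_++e^{\varepsilon/2}\sqrt{f(x)f(y)}$ now yields
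$$\limsup\mathbb E|n(X)-n(X+Z)|^2\le4\,\delta_1^G(\varepsilon)\quad\text{for every }\varepsilon.$$
Let $\varepsilon\to\infty$. By (7) and (12), $\eta\le\mathbb E|s(X)-n(X+Z)|^2\to0$. This proves (b).

**Step 5: Proof of (c).** After rescaling, $F=\mathrm{Id}/d$. Assume (D2). Since $\mathbb E|s|^2=1$, we have $\mathbb E\big||s|-1\big|\to0$. Thus $\mathbb E\,A_{\mu Z}(a)=\mathbb E\,b(\mu|s|,a)\to b(\mu,a)$ for every $a\in\mathbb R$. For a typical shift $v$ of size $\mu$, Lemma B.1 and Gaussian concentration give
$$A_v(a)\to b(\mu,a)\quad\text{in probability.}\tag{13}$$
These functions are convex in $a$, so their derivatives converge too. Hence, for $\mu=1$, the conditional law of $\langle s,v\rangle$ tends to $\mathcal N(0,1)$, as in the theorem of Sudakov (1978).

Under (D2), condition (D1) therefore says that the conditional law of $L_v$ tends to $\mathcal N(\frac12,1)$. This is equivalent to $\Delta_1\to0$. One direction follows from (1) and the monotonicity of profiles. For the other, $\delta_v$ is convex in $e^\varepsilon$, and $\Pr(L_v>\varepsilon)=\delta_v(\varepsilon)-\delta_v'(\varepsilon+)$.

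Finally, $\Delta_1\to0$ implies (D2) by (12). So (D1) and (D2) together are equivalent to $\Delta_1\to0$, and hence to $\eta\to0$. ∎

### B.6 Proofs for Section 5

**Proof of Corollary 5.1.** The bound is Lemma B.2(i) with $t=1/J$. Integrating by parts against smooth cutoffs that increase to one gives $\mathbb E\sum_i\lambda_i=J$. Therefore, for every $c>0$,
$$\eta\le c+J^{-1}\,\mathbb E\sum_i\lambda_i\mathbb 1\{\lambda_i>cJ\}.\qquad∎$$

**Proof of Theorem 5.2.** The identities in (5) and (6) that do not involve $s(X)$ hold for any starting law. So $X$ is regular and $\nabla^2V\preceq\mathrm{Id}/\tau$. Corollary 5.1 gives $\eta\le1/(\tau J)$. From $\mathbb E\langle s(X),X\rangle=d$ and Cauchy–Schwarz, $J\ge d^2/\mathbb E|X|^2$. Thus $\eta\le1/(wd)$, and Theorem 4.1(a) applies.

For sharpness, note that $\mathbb E|X_0|^2\sim d$, so $\tau d$ is bounded when $wd$ is. Then
$$R\triangleq\tfrac12(|X|^2-d)=\tfrac12(|X_0|^2-d)+\sqrt\tau\langle X_0,Z'\rangle+\tfrac\tau2|Z'|^2$$
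has a bounded third absolute moment. The density of $X$ is radial and nonincreasing in $|x|$. So $\delta_v(0)=\Pr(|\langle X,e_1\rangle|\le|v|/2)$, and $\langle X,e_1\rangle$ tends to $N$ in law.

If the CLT held, then $\Delta_1\to0$, which forces $|v|=\sqrt{d/J}\to1$. We would get
$$\mathbb E|s(X)-X|^2=J-2d+\mathbb E|X|^2=o(d).$$
Since $\mathbb E\,R^2|X|^2=O(d)$, Cauchy–Schwarz would give $\mathbb E\langle s(X)-X,RX\rangle=o(d)$. However, integration by parts gives
$$\mathbb E\langle s(X)-X,RX\rangle=\mathbb E\big[Rd+|X|^2-R|X|^2\big]=\mathbb E|X|^2-2\,\mathbb ER^2\sim d.$$
This is a contradiction. ∎

**Proof of Theorem 5.3.** Rescale so that $J=1$. The lower bound follows from Lemma B.4 and (13). Under (D2), Lemma B.3 gives $\bar\delta_\mu\le\delta_\mu^G+o(1)$. Since $\|F\|=1/d$, Lemma B.1 and Gaussian concentration give $\delta_v(\varepsilon)=\bar\delta_\mu(\varepsilon)+o_p(1)$. ∎

### B.7 Proof of Theorem 6.1

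Adding a Gaussian dither preserves privacy and makes the noise regular. As the dither vanishes, the density converges in $L^1$, so the profiles converge. We may therefore assume that $X$ is regular. Put $m_j=1/(\sigma-j)\le1$ for $j=0,1,2$. The constants below depend only on $\varepsilon$ and $\sigma$.

**Step 1: Comparing $b$ with the Gaussian profile.** Let $a\ge0$ and $x=a/m$. The integral in (3) is at most $\min(1,x^{-2})\le2/(1+x)$. Hence
$$\partial_m\log b(m,a)\ge\frac1{2m}+\frac a{2m^2}.$$
Integrating from $m_j$ to $m_{j+1}$ gives
$$b(m_{j+1},a)\ge e^{a/2}\,(m_{j+1}/m_j)^{1/2}\,b(m_j,a).\tag{14}$$
We have $\delta\le m_0\phi(0)\le m_0/2$ and $m_1/m_0=1/(1-m_0)$. By (2) and (14),
$$-\log(1-\delta)\le\frac{\delta}{1-m_0/2}\le\frac{\delta}{\sqrt{1-m_0}}\le b(m_1,\varepsilon).\tag{15}$$
Also $m_2/m_1=1+m_2\ge e^{m_2^2/4}$. So (2) and (14) give
$$e^{\varepsilon'}b(m_1,\varepsilon')\le\delta^G_{m_2}(\varepsilon').\tag{16}$$

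**Step 2: Reducing to a Gaussian scale mixture.** Privacy, Lemma B.4 and (15) imply that $A_\theta(\varepsilon)\le b(m_1,\varepsilon)$ for every unit vector $\theta$.

Let $\rho=|s(X)|/\sqrt d$. Given $X$, the variable $\langle s(X),\theta\rangle$ has the law of $\rho\sqrt d\,\theta_1$. The coupling $Z=|Z|\theta$ gives
$$\mathbb E(\sqrt d\,\theta_1)_+\ge\phi(0),\qquad\mathbb E|\sqrt d\,\theta_1-Z_1|\le\sqrt{2/d}.$$
The first bound yields $\phi(0)\,\mathbb E\rho\le\mathbb EA_\theta(0)\le\varepsilon+b(m_1,\varepsilon)$. The second then yields
$$|\mathbb EA_\theta(a)-\mathbb E\,b(\rho,a)|\le C/\sqrt d\qquad\text{for all }a.\tag{17}$$

**Step 3: Moving from $\varepsilon$ to $\varepsilon'$.** We use a comparison for Gaussian scale mixtures, in the spirit of the volatility smile theorem of Renault and Touzi (1996). Since $\varepsilon'\le\varepsilon$, the ratio
$$\frac{\partial_mb(m,\varepsilon')}{\partial_mb(m,\varepsilon)}=\exp\Big(\frac{\varepsilon^2-\varepsilon'^2}{2m^2}\Big)$$
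is nonincreasing in $m$. Let $\lambda\le\exp(\varepsilon^2/(2m_1^2))$ be its value at $m_1$. Integrating between $m_1$ and $\rho$, in either direction, gives
$$b(\rho,\varepsilon')-b(m_1,\varepsilon')\le\lambda\,\big[b(\rho,\varepsilon)-b(m_1,\varepsilon)\big].$$
By Step 2, the right-hand side has expectation at most $C/\sqrt d$. Lemma B.4, (17) and (16) now give
$$\mathbb E_\theta\,\delta_\theta(\varepsilon')\le e^{\varepsilon'}\,\mathbb EA_\theta(\varepsilon')\le e^{\varepsilon'}b(m_1,\varepsilon')+\frac C{\sqrt d}\le\delta^G_{1/(\sigma-2)}(\varepsilon')+\frac C{\sqrt d}.\qquad∎$$
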